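# Self-Correcting Rational Matrix Iterations with Memory: Branch Points and the Cost of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scalar root-finding methods are often turned into matrix iterations by treating all matrices as if they commuted. This gives stable schemes for the inverse, but the usual schemes for the square root become unstable on ill-conditioned input. We explain the difference for any simple root $f$ of a polynomial equation, evaluated at Hermitian matrices with spectrum in $[1/\kappa,1]$. We consider all stationary schemes built from linear combinations, products and inversions whose scalar versions converge superlinearly from all nearby seeds. Stability is meant in Higham's linearized sense. If $f$ has no branch point at $0$, one scheme without memory is stable for every $\kappa$. If it has one, no fixed scheme is, whatever its memory and the order of its factors. With $m$ stored matrices, the least number of matrix operations in a stable step, preprocessing included, then has exact order $\log(2+\log\kappa/\log 2m)$. For the square root, when all stored matrices approximate the root, it is $\log_2(2+\log\kappa/\log 2m)+O(1)$.

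**Keywords:** nonlinear matrix equations; methods with memory; stability; matrix square root; lower bounds

**MSC:** 65F60; 65F45; 65Y20

## 1. Introduction

Matrix inverses, matrix roots and solutions of quadratic matrix equations are needed in control, statistics and optimization. A common way to compute them is to simplify a scalar iterative method and read the result as a matrix iteration. Convergence then follows by simultaneous diagonalization. Rounding errors do not commute with the data, so stability must be studied separately.

For inversion this procedure works well. The Newton–Schulz method is stable [1], and the secant method was transferred to matrices in [2]. In 2023, Cordero, Maimó, Torregrosa and Vassileva [3] transferred a Kurchatov-type method and Steffensen's method with memory. They proved both stable and proposed applying the technique to other matrix equations.

For the square root the experience has been different. Laasonen [4] observed in 1958, and Higham [5] analyzed in 1986, the instability of
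$$X_{k+1}=\tfrac12\left(X_k+X_k^{-1}A\right).\tag{1}$$
For positive definite $A$, this scheme is stable only when the condition number is at most $9$. Stable coupled or incremental iterations were given by Denman and Beavers [6], Higham [7], Iannazzo [8,9] and Meini [10]. Higham, Mackey, Mackey and Tisseur [11] treated a whole family of them. These iterations use $A$ only in their seeds, so they cannot remove an error once it has been made. Fixed-point iterations such as those in [12,13] do correct errors, but are not superlinear. The refinement method of [14] relies on a Schur decomposition.

To our knowledge, the published instability results concern particular formulas or families. They leave open whether a higher order, another arrangement of the factors, or memory could give a scheme that is superlinear, self-correcting and always stable. We answer this question and determine how much memory helps.

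### Basic Concepts and Main Results

Let $F(x,a)$ be a complex polynomial, and let $f:(0,1]\to\mathbb C$ be continuous with
$$F(f(a),a)=0,\qquad \partial_xF(f(a),a)\ne0,\qquad 0<a\le1 .$$
Then $f$ is analytic. Near $0$ it has a convergent Puiseux expansion in integer powers of $a^{1/p}$, for some integer $p\ge1$. We call $f$ *branched* if a non-integer power of $a$ occurs in it. The aim is to compute $f(A)$ for Hermitian $A$ with spectrum in $J_\kappa=[1/\kappa,1]$, where $\kappa>1$.

A *scheme with $m$ stored matrices and cost $r$* maps $Z=(Z_1,\dots,Z_m)$ to $Z^+$ as follows. It computes
$$G_i=U_iV_i^{-1}W_i,\qquad i=1,\dots,r,\tag{2}$$
where $U_i,V_i,W_i$ are linear combinations of $I,A,Z_1,\dots,Z_m,G_1,\dots,G_{i-1}$. Each $Z_j^+$ is then a linear combination of all these matrices, including $G_r$. The coefficients are arbitrary complex constants, which may be chosen in terms of $\kappa$.

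A product, an inversion and a linear solve are each one operation (2). Operations that involve only $A$ are counted too, although they need to be done only once. Otherwise an arbitrarily good approximation to $f(A)$ would be free.

A scheme *solves the problem on an interval $J$* if its scalar version has a fixed point $z(a)\in\mathbb C^m$ that is continuous in $a\in J$ and has $z_1=f$. We write $g_i,u_i,v_i,w_i$ for the scalar values of the matrices in (2) at this point, and require $v_i\ne0$ on $J$. Such a scheme is called:

- *self-correcting with factor $\theta<1$* if the scalar Jacobian at $z(a)$ has spectral radius at most $\theta$ for all $a\in J$;
- *superattracting* if this holds with $\theta=0$, so that all nearby scalar seeds converge superlinearly;
- *stable* if, for each Hermitian $A$ with spectrum in $J$, the Fréchet derivative of $Z\mapsto Z^+$ at $z(A)$ has bounded powers [1].

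For a self-correcting scheme, $z$ is analytic by the implicit function theorem. A *method with memory* is a scheme with $z_1=\dots=z_m=f$. General schemes may also store auxiliary matrices.

Newton's, Halley's, the secant, Kurchatov's and Steffensen's methods for $F=0$ give superattracting schemes once the divided differences are written as polynomials. This holds for every ordering of the matrix factors. The coupled and incremental iterations of [6–11] are not self-correcting. Scalings computed from norms or traces, Schur decompositions and Sylvester solvers lie outside the model.

Put
$$\ell(\kappa,m)=\log_2\Big(2+\frac{\log\kappa}{\log 2m}\Big).$$

**Theorem 1.**

*(a) If $f$ is not branched, there is a scheme with $m=1$ that is superattracting and stable on all of $(0,1]$.*

*(b) If $f$ is branched, consider the schemes with at most $m$ stored matrices that are superattracting and stable on $J_\kappa$. Their least cost lies between $c\,\ell(\kappa,m)$ and $C\,\ell(\kappa,m)$, where $c,C>0$ depend only on $F$ and $f$. In particular, no scheme is superattracting and stable on $(0,1]$.*

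**Theorem 2.** *Let $f(a)=\sqrt a$, and consider the methods with memory that store $m$ matrices and are superattracting and stable on $J_\kappa$. Their least cost is $\ell(\kappa,m)+O(1)$, uniformly in $\kappa$ and $m$. For $m=1$ and $\kappa\ge9$, it differs from $\log_2\log_9\kappa$ by at most $2$.*

Section 2 describes the Fréchet derivative of an arbitrary scheme. Section 3 proves the lower bound of Theorem 1, and Section 4 constructs the matching schemes. Section 5 proves Theorem 2. Examples and conclusions follow.

## 2. Linearization of a Scheme

Put $\alpha_i=u_i/v_i$ and $\beta_i=w_i/v_i$. For $S\subseteq\{1,\dots,r\}$, write $\alpha_S=\prod_{i\in S}\alpha_i$, and similarly $\beta_S$.

Schemes commute with unitary similarities, so we may take $A$ diagonal. Fix a matrix position whose row and column correspond to the eigenvalues $s$ and $t$. A dot denotes the first-order perturbation of the entry in that position. Differentiating (2) gives
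$$\dot g_i=\beta_i(t)\,\dot u_i+\alpha_i(s)\,\dot w_i-\alpha_i(s)\beta_i(t)\,\dot v_i .\tag{3}$$
Here $\dot u_i,\dot v_i,\dot w_i$, as well as $\dot z^+$, are fixed linear forms in $\dot a,\dot z,\dot g$.

Setting $\dot a=0$ and eliminating $\dot g$, we obtain $\dot z^+=M(s,t)\dot z$. We call the $m\times m$ matrix $M$ the *symbol* of the scheme. The scalar Jacobian is $M(s,s)$. Stability on $J$ means that $M(s,t)$ has bounded powers for each $s,t\in J$, so it can be tested on diagonal $2\times2$ matrices. Define
$$\chi(\zeta;s,t)=\det\big(I-\zeta M(s,t)\big).$$
We write $h[s,t]=(h(s)-h(t))/(s-t)$, with $h[s,s]=h'(s)$.

**Lemma 1.** *Consider a self-correcting scheme. There are polynomials $c_{S,T}$ of degree at most $m$ such that*
$$\chi(\zeta;s,t)=\sum_{S,T}c_{S,T}(\zeta)\,\alpha_S(s)\beta_T(t).\tag{4}$$
*If $h$ is a linear combination of $1,a,z_j(a),g_i(a)$, there are constants $d_{S,T}$ such that*
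$$\chi(1;s,t)\,h[s,t]=\sum_{S,T}d_{S,T}\,\alpha_S(s)\beta_T(t).\tag{5}$$
*In particular, every matrix of values of the kernel (5) has rank at most $2^r$.*

**Proof.** Consider the $m$ equations $\dot z=\zeta\dot z^+$ together with the $r$ equations (3). Let $K(\zeta;s,t)$ be their coefficient matrix in the unknowns $(\dot z,\dot g)$. Its lower right block is unit lower triangular, with Schur complement $I-\zeta M$. Hence $\det K=\chi$.

The row that comes from operation $i$ is a combination of four constant rows with coefficients $1$, $\alpha_i(s)$, $\beta_i(t)$ and $\alpha_i(s)\beta_i(t)$. The same is true of its right-hand side when $\dot a=1$. The other $m$ rows are affine in $\zeta$ and independent of $s,t$. Multilinearity of the determinant gives (4).

Expanding and using $g_i=u_iw_i/v_i$, we find
$$g_i[s,t]=\beta_i(t)\,u_i[s,t]+\alpha_i(s)\,w_i[s,t]-\alpha_i(s)\beta_i(t)\,v_i[s,t].$$
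Since $z$ is a fixed point, $(z[s,t],g[s,t])$ therefore solves the linear system with $\zeta=1$ and $\dot a=1$. Cramer's rule and multilinearity give (5) for $h=z_j$ and $h=g_i$. The case $h=a$ follows from (4), and $h=1$ is trivial. $\square$

## 3. Instability Near a Branch Point

Throughout this section $f$ is branched.

### 3.1. A Rank Estimate

The connection between rational functions and divided-difference matrices of low rank goes back to Löwner [15]. A branch point produces divided-difference matrices that are nearly diagonal. The factor $\chi$ in (5) can lower their rank only by being large off the diagonal.

Subtract from $f$ the terms that precede its first non-integer power, and divide by a suitable monomial. This gives a function $h$ with
$$h(a)\sim a^\nu,\qquad h'(a)\sim\nu a^{\nu-1},\qquad 0<\nu<1,$$
as $a\to0$. It is computed from $a$ and $f(a)$ by a fixed number $r_0$ of operations.

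Choose $a_0\in(0,1]$ and $c_1,c_2>0$ with $c_1a^{\nu-1}\le|h'(a)|\le c_2a^{\nu-1}$ on $(0,a_0]$. For $s<t\le a_0$, integration gives $|h[s,t]|\le (c_2/\nu)\,t^{\nu-1}$. Hence
$$\frac{|h[s,t]|}{|h'(s)h'(t)|^{1/2}}\le C_0\Big(\frac st\Big)^{\gamma},\qquad C_0=\frac{c_2}{\nu c_1},\quad \gamma=\frac{1-\nu}2 .\tag{6}$$
For $f=\sqrt a$ we may take $r_0=0$, $a_0=1$, $C_0=2$ and $\gamma=1/4$.

**Lemma 2.** *If a scheme of cost $r$ is self-correcting on $J_\kappa$ and $|\chi(1;s,t)|\le B\,|\chi(1;s,s)|$ for all $s,t\in J_\kappa$, then*
$$a_0\kappa<(1+2C_0B)^{2^{r+r_0}/\gamma}.$$

**Proof.** Append to the scheme the $r_0$ operations that compute $h$. They do not affect $Z^+$, so $\chi$ is unchanged.

Put $R=2^{r+r_0}$ and $\sigma=(1+2C_0B)^{1/\gamma}$. If $a_0\kappa\ge\sigma^R$, the points $a_i=a_0\sigma^{-i}$, $0\le i\le R$, lie in $J_\kappa$. Self-correction gives $\chi(1;s,s)\ne0$, so we can form the matrix of order $R+1$ with entries
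$$\frac{\chi(1;a_i,a_j)\,h[a_i,a_j]}{\chi(1;a_i,a_i)\,|h'(a_i)h'(a_j)|^{1/2}} .$$
Its diagonal entries have modulus $1$. By (6), the moduli of the other entries in any row add up to less than $2C_0B/(\sigma^\gamma-1)=1$. The matrix is therefore nonsingular. By Lemma 1 its rank is at most $R$, a contradiction. $\square$

### 3.2. The Effect of Memory

For a stable superattracting scheme, bounding each eigenvalue separately gives $B=2^m$. Stability on a whole interval gives a bound that is polynomial in $m$.

**Lemma 3.** *Let a scheme be self-correcting with factor $\theta$ on $J_\kappa$. Assume that $M(s,t)$ has spectral radius at most $1$ for all $s,t\in J_\kappa$. Then Lemma 2 applies with*
$$B=e^2\Big(\frac{2m}{1-\theta}\Big)^{E},\qquad E=4r\,4^r+1 .$$

**Proof.** Fix $s$ and put $\psi(\zeta,t)=\chi(\zeta;s,t)/\chi(\zeta;s,s)$ for $|\zeta|<1$ and $t\in J_\kappa$. This function has no zeros, and $\psi(0,t)=\psi(\zeta,s)=1$. So it has a continuous logarithm that vanishes when $\zeta=0$ or $t=s$.

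Fix $\zeta$. We claim that $\operatorname{Re}\psi(\zeta,\cdot)$ has at most $2r4^r$ zeros. This is clear for $r=0$, since then $\psi=1$. Let $r\ge1$.

The point $(t,z(t),g(t))$ satisfies $m$ linear equations and the $r$ quadratic equations $g_iv_i=u_iw_i$. Their Jacobian with respect to $(z,g)$ is $K(1;t,t)$ with its last $r$ rows multiplied by the $v_i$. It is therefore nonsingular. Add a second copy of these equations, with conjugate coefficients, the same $t$, and new unknowns representing $(\bar z,\bar g)$.

By (4), $\psi\prod_i v_i$ is a polynomial of degree at most $r$ in $(t,z,g)$. Hence $\operatorname{Re}\psi\cdot\prod_i|v_i|^2=0$ is one more polynomial equation, of degree at most $2r$. We now have as many equations as unknowns.

Near each point of the fixed-point curve, the first $2(m+r)$ equations define a holomorphic curve parametrized by complex $t$. The last equation does not hold identically on it, because $\operatorname{Re}\psi$ is real-analytic and equals $1$ at $s$. Each zero of $\operatorname{Re}\psi$ thus gives an isolated solution. By Bézout's inequality [16], a square polynomial system has at most as many isolated solutions as the product of its degrees. This proves the claim.

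It follows that $|\operatorname{Im}\log\psi|<\pi/2+2r4^r\pi=E\pi/2$. The function $\log\frac{1+\zeta}{1-\zeta}$ maps the unit disc conformally onto the strip $|\operatorname{Im}|<\pi/2$. The Schwarz lemma therefore gives
$$|\psi(\zeta,t)|\le\Big(\frac{1+|\zeta|}{1-|\zeta|}\Big)^{E}.$$

Take $\zeta=1-(1-\theta)/m$. For $|\lambda|\le1$,
$$|1-\lambda|\le\frac{2}{1+\zeta}\,|1-\zeta\lambda|\le\Big(1+\frac1m\Big)|1-\zeta\lambda| .$$
For $|\lambda|\le\theta$,
$$|1-\zeta\lambda|\le|1-\lambda|+1-\zeta\le\Big(1+\frac1m\Big)|1-\lambda| .$$
Apply the first inequality to the eigenvalues of $M(s,t)$ and the second to those of $M(s,s)$. We obtain $|\chi(1;s,t)/\chi(1;s,s)|\le e^2|\psi(\zeta,t)|\le B$. $\square$

**Theorem 3.** *Let $f$ be branched. Let a scheme with $m$ stored matrices and cost $r$ be self-correcting with factor $\theta$ on $J_\kappa$, and let $\Gamma$ be the largest spectral radius of $M$ on $J_\kappa\times J_\kappa$. There is a constant $C$, depending only on $f$, such that*
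$$\log\kappa\le C\,2^r\,m\log\frac{2+2\Gamma}{1-\theta}.\tag{7}$$
*If $\Gamma\le1$, then also*
$$\log\kappa\le C\,16^r\log\frac{2m}{1-\theta}.\tag{8}$$

**Proof.** Since $B\ge1$, Lemma 2 gives $\log\kappa\le C'2^r\log 2B$ with $C'$ depending only on $f$. For (7), take $B=((1+\Gamma)/(1-\theta))^m$. For (8), use Lemma 3 and $2^rE=O(16^r)$. $\square$

A self-correcting scheme of cost $0$ has an affine fixed point, so a branched $f$ requires $r\ge1$. Together with (8) for $\theta=0$, this proves the lower bound in Theorem 1(b).

**Corollary 1.** *Let $f$ be branched, and fix a scheme that is self-correcting with factor $\theta<1$ on $(0,1]$. There are $c,\varepsilon>0$ such that $\Gamma\ge c\kappa^\varepsilon$ for all large $\kappa$. For $f=\sqrt a$ and $m=1$ one can take $\varepsilon=1/2$, the exponent of scheme (1).*

**Proof.** The first statement follows from (7). In the second case the $\alpha_i$ and $\beta_i$ are rational in $\sqrt a$. By (4),
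$$M(x^2,y^2)=\frac{N(x,y)}{x^iy^j\Delta_1(x)\Delta_2(y)},$$
where $N,\Delta_1,\Delta_2$ are polynomials, $\Delta_1,\Delta_2$ have no zeros in $[0,1]$, and $i,j\ge0$ are minimal. Since $M$ is unbounded, one of the exponents is positive, say $i$. Choose $y\in(0,1]$ with $N(0,y)\ne0$ and put $x=\kappa^{-1/2}$. $\square$

**Corollary 2.** *Let $F$ be irreducible, of degree at least $2$ in $x$. There is a half-open segment in $\mathbb C$, and a simple root of $F$ on it, for which no scheme is superattracting and stable for all normal matrices with spectrum in the segment.*

**Proof.** The roots of $F$ form a connected branched covering of $\mathbb C$ of degree at least $2$. Since $\mathbb C$ is simply connected, there is a finite branch point. Take a short segment ending there, and a root that is ramified there. An affine change of $A$, which costs nothing, reduces the statement to Theorem 3. $\square$

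Among irreducible equations, only those linear in $x$, such as $ax=1$, escape this obstruction.

**Remark 1.** Conjugate transposes do not remove the obstruction. If a scheme uses them, treat each $Z_j^*$ as an independent stored matrix and add the transposed conjugate of each operation. The derivative of the resulting scheme is the complexification of the original real derivative. Thus Theorem 3 holds with $2m$ and $2r$ in place of $m$ and $r$.

## 4. Design of Stable Schemes

In this section, implied constants depend only on $F$ and $f$.

### 4.1. Schemes without Memory

**Lemma 4.** *There are an integer $L\ge0$ and a number $\varepsilon_0>0$ with the following property. Suppose that $\tau(a)$ is computed on $J\subseteq(0,1]$ with $k$ operations and $|f(a)-\tau(a)|\le\varepsilon_0a^L$ on $J$. Then there is a superattracting scheme on $J$ with $m=1$, cost $k+O(1)$ and $|M|\le1/2$.*

**Proof.** For $j\ge2$, let $c_j(a)=\partial_x^jF/(j!\,\partial_xF)$, evaluated at $(f(a),a)$. Only finitely many of these functions are nonzero, and they have Puiseux expansions. Choose $L$ so that every $a^Lc_j(a)$ is bounded on $(0,1]$.

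Write $F(\tau(a)+a^L\eta,a)=\sum_jp_j(a)\eta^j=:P_a(\eta)$. Define
$$H=A^{-L}(X-\tau(A)),\qquad X^+=X-A^L\Big(\sum_j jp_j(A)H^{j-1}\Big)^{-1}\sum_jp_j(A)H^j .$$
The scalar version is Newton's method for $F$, so the scheme is superattracting.

Put $\eta(a)=a^{-L}(f(a)-\tau(a))$. The last sum vanishes at the fixed point. Differentiating, and then expanding $P_s$ about $\eta(s)$, we get
$$M(s,t)=1-\frac{P_s[\eta(s),\eta(t)]}{P_s'(\eta(s))}=-\sum_{j\ge2}c_j(s)\,s^{L(j-1)}\big(\eta(t)-\eta(s)\big)^{j-1}.$$
Since $|\eta|\le\varepsilon_0$, this has modulus at most $1/2$ when $\varepsilon_0$ is small. $\square$

The function $\varphi(u)=f(u^p)$ is meromorphic at $0$. After its terms of degree less than $pL$ are removed, its quotient by $u^{pL}$ is continuous on $[0,1]$. The Weierstrass theorem therefore gives a Laurent polynomial $\tau_0$ with
$$|\varphi(u)-\tau_0(u)|\le\tfrac12\varepsilon_0u^{pL},\qquad 0<u\le1.\tag{9}$$
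If $f$ is not branched, we take $p=1$. Then (9) and Lemma 4 prove Theorem 1(a).

For $p\ge2$ we need to approximate $a^{1/p}$. The following recursion is a form of the scaled Newton iteration; see [17,18].

**Lemma 5.** *Let $p\ge2$ and $a=d^{\,p}b$, where $d,b$ are positive functions and $\log b$ takes values in a given interval of length $\Lambda>0$. There is a constant $\eta>0$ such that*
$$d^+=d\,(b+\eta),\qquad b^+=b\,(b+\eta)^{-p}$$
*satisfy $a=(d^+)^pb^+$, and $\log b^+$ takes values in an interval of length at most $\min\{(1-1/p)\Lambda,\ p\Lambda^2/32\}$.*

**Proof.** We have $\log b^+=\omega(\log b)$, where $\omega(\xi)=\xi-p\log(e^\xi+\eta)$. This function satisfies $1-p<\omega'<1$ and $-p/4\le\omega''<0$.

Its increment over the interval tends to $(1-p)\Lambda$ as $\eta\to0$ and to $\Lambda$ as $\eta\to\infty$. Choose $\eta$ so that the increment is zero. At distance $\xi$ from the left endpoint, $\omega$ then exceeds its endpoint value by an amount between $0$ and $\min\{\xi,(p-1)(\Lambda-\xi)\}\le(1-1/p)\Lambda$. The second bound is the error bound for linear interpolation. $\square$

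Start with $d=1$, $b=a$ and $\Lambda=\log\kappa$. Each step costs at most $p+1$ operations. By the first bound, $O(\ell(\kappa,1))$ steps give $p\Lambda\le1$. By the second, another $O(\ell(\kappa,1))$ steps give $\Lambda\le c\kappa^{-C}$, for any fixed $c,C>0$.

After multiplying $d$ by a constant, we have $|\log(d/a^{1/p})|\le\Lambda$. Since $\tau_0$ is a fixed Laurent polynomial, suitable $c$ and $C$ ensure
$$|\tau_0(d(a))-\tau_0(a^{1/p})|\le\tfrac12\varepsilon_0a^L\qquad\text{on }J_\kappa .$$
Lemma 4 with $\tau=\tau_0\circ d$ now proves the upper bound in Theorem 1(b) for $m\le2$.

### 4.2. Schemes with Memory

Put
$$\Lambda_m=\cot^2\frac{\pi}{2m+2}\ \ge\ \frac{(m+1)^2}4 .$$
The next lemma comes from delayed feedback control. It is due to Dmitrishin and Khamitova [19] and rests on an extremal polynomial of Fejér [20]. We include the short proof.

**Lemma 6.** *Let $0\le\Lambda<\Lambda_m$. There is a real polynomial $q(\zeta)=\sum_{j=1}^mq_j\zeta^j$ with $q(1)=1$ such that $1-\mu q(\zeta)\ne0$ whenever $|\zeta|\le1$ and $-\Lambda\le\mu<1$.*

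**Proof.** Let $s_j=\sin\frac{j\pi}{m+1}$ and $\varepsilon>0$, and write
$$T(\vartheta)=\varepsilon+\Big|\sum_{j=1}^ms_je^{ij\vartheta}\Big|^2=\sum_{j=0}^{m-1}t_j\cos j\vartheta .$$
Then $t_0=\varepsilon+\sum s_j^2$ and $t_1=2\cos\frac\pi{m+1}\sum s_j^2$, where $t_1=0$ if $m=1$. Define $q$ by
$$\Big(t_0+\frac{t_1}2\Big)q(\zeta)=t_0\zeta+\frac{t_1}2\zeta^2+\sum_{j=2}^{m-1}\frac{t_j}2\big(\zeta^{j+1}-\zeta^{j-1}\big).$$
The imaginary part of $q(e^{i\vartheta})$ is a positive multiple of $T(\vartheta)\sin\vartheta$. So the only real values of $q$ on the unit circle are $q(1)=1$ and $q(-1)=-(2t_0-t_1)/(2t_0+t_1)$.

As $\varepsilon\to0$, we have $1/q(-1)\to-\Lambda_m$. For small $\varepsilon$, the polynomial $1-\mu q$ thus has no zero on the unit circle for $-\Lambda\le\mu<1$. It has no zero in the disc for $\mu=0$, and by continuity it has none for the other values of $\mu$. $\square$

Let $X^+=\Phi(X)$ be a superattracting scheme with $m=1$ whose symbol $\mu(s,t)$ takes values in $[-\Lambda,1)$. The method with memory
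$$X_{k+1}=\Phi(\bar X_k),\qquad \bar X_k=\sum_{j=1}^mq_jX_{k+1-j},\tag{10}$$
has the same cost, and $\chi=1-\mu(s,t)q(\zeta)$. It is superattracting because $\mu(s,s)=0$. By Lemma 6, its symbol has spectral radius less than $1$.

**End of the proof of Theorem 1.** Let $m\ge3$. Apply Lemma 5 until $\max b/\min b\le m^2/4$ on $J_\kappa$. This costs $O(\ell(\kappa,m))$ operations. Newton's iteration for $b(A)^{1/p}$ is
$$\Phi(Y)=Y-\tfrac1p\,Y^{1-p}\big(Y^p-b(A)\big).$$
Its symbol is
$$\mu(s,t)=1-\frac1p\sum_{j=0}^{p-1}\Big(\frac{b(t)}{b(s)}\Big)^{j/p}\in\Big[1-\frac{m^2}4,\,1\Big).$$
Since $m^2/4-1<\Lambda_{m-1}$, construction (10) applies with $m-1$ stored iterates $Y_k$.

The function $\varphi$ is an unbranched simple root of $F(x,u^p)=0$. Use the remaining stored matrix to run the scheme of Theorem 1(a) for $\varphi$, with $d(A)Y_k$ as its input matrix. At the fixed point this input equals $A^{1/p}$, so the remaining matrix equals $f(A)$.

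The symbol of the combined scheme is block triangular. Both diagonal blocks have spectral radius less than $1$, and both are nilpotent when $s=t$. The scheme is therefore stable and superattracting, and its cost is $O(\ell(\kappa,m))$. $\square$

### 4.3. Schemes without Self-Correction

Self-correction cannot be omitted from Theorem 3. The incremental form that Iannazzo [8,9] used for Newton's method extends to all regular superlinear methods.

**Proposition 1.** *Let $x_{k+1}=\phi(x_k,\dots,x_{k-m+1},a)$ be a rational method. Assume that at $(f(a),\dots,f(a),a)$, for all $a\in(0,1]$, its denominator is nonzero, its value is $f(a)$, and its first $m$ partial derivatives vanish. Then there is a scheme with $m+1$ stored matrices that is stable on $(0,1]$. It reproduces the method when started from $m+1$ consecutive iterates that are functions of $A$ close to $f(A)$.*

**Proof.** Subtract two consecutive steps and change one argument at a time. This gives
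$$x_{k+1}=x_k+\sum_{j=1}^m\phi_j(x_k,\dots,x_{k-m},a)\,(x_{k+1-j}-x_{k-j}).$$
The divided differences $\phi_j$ are rational, and they are regular and equal to zero at the fixed point. Read this formula as a matrix scheme, with any order of factors. Both factors of each summand vanish at the fixed point, so the linearization is $\dot X_{k+1}=\dot X_k$. Its powers are bounded. $\square$

## 5. Approximating the Square Root

Let $f(a)=\sqrt a$ and $K_m=(1+2\Lambda_m)^2$. Then $K_1=9$ and $K_m>2m$.

### 5.1. Construction

**Theorem 4.** *If $r\ge1$ and $\kappa<K_m^{2^{r-1}}$, there is a method with memory for $\sqrt a$, with $m$ stored matrices and cost $r$, that is superattracting and stable on $J_\kappa$.*

**Proof.** Start with $D=I$ and $Q=A$, and repeat $r-1$ times
$$D^+=Q+\eta D,\qquad Q^+=D\,(D^+)^{-1}Q .$$
This is the recursion of Lemma 5 with $p=2$, $D=d(A)$ and $D^{-1}Q=b(A)$. It takes one operation per step and preserves $DQ=A$. At the end, $\max b/\min b\le\kappa^{2^{1-r}}<K_m$.

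One more operation evaluates $\Phi(X)=\frac12(X+DX^{-1}Q)$. Its scalar version is Newton's method, and its symbol is
$$\mu(s,t)=\tfrac12\Big(1-\sqrt{b(t)/b(s)}\Big).$$
The values of $\mu$ lie in a compact subset of $(-\Lambda_m,1)$, so (10) gives the required method. $\square$

### 5.2. Optimality

For methods with memory, the factor $16^r$ in (8) can be replaced by $2^r$. The proof follows the zeros of $\chi$, as a function of $\sqrt t$, while $\zeta$ moves from $0$ to $1$.

**Theorem 5.** *If a method with memory for $\sqrt a$, with $m$ stored matrices and cost $r$, is superattracting and stable on $J_\kappa$, then*
$$\log\frac{\sqrt\kappa}4\le2^{r+4}\big(1+\log(128m)\big).\tag{11}$$

**Proof.** Suppose that (11) fails. Put $\delta=\kappa^{-1/2}<1/4$, $n=2^{r+1}$ and $\eta=1/(128m)$.

*Step 1: a rational function.* Let $a=y^2$, so that every $z_j$ equals $y$. The functions $1,y,y^2,g_1,\dots,g_i$ can be written over a common denominator that has no zeros in $[\delta,1]$, with all numerators and the denominator of degree at most $2^{i+1}$. This follows by induction: an operation multiplies the denominator by the numerator $\hat v_i$ of $v_i$, and at most doubles the degrees.

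Hence $\beta_i=\hat w_i/\hat v_i$, where both polynomials have degree at most $2^i$. For $x\in[\delta,1]$, formula (4) gives
$$\Psi(\zeta,y):=\chi(\zeta;x^2,y^2)=\frac{N(\zeta,y)}{\Delta(y)},\qquad \Delta=\prod_i\hat v_i .$$
Here $N$ has degree at most $m$ in $\zeta$ and at most $n$ in $y$. We use the right-hand side to define $\Psi$ for complex $y$.

We have $N(0,\cdot)=\Delta$, and $\Psi(\zeta,x)=1$ because the method is superattracting. Since $f[x^2,y^2]=1/(x+y)$, formula (5) shows that $x+y$ divides $N(1,y)$. Thus
$$\Psi(1,-x)=0\qquad\text{if }\Delta(-x)\neq0.\tag{12}$$

Substitute $\xi=(y-\delta)/(1-y)$. For $|\zeta|<1$, consider the polynomial in $\xi$
$$(\xi+1)^nN\Big(\zeta,\frac{\xi+\delta}{\xi+1}\Big).$$
By stability, its coefficient of $\xi^n$ is $N(\zeta,1)\ne0$, and its roots $\xi_1(\zeta),\dots,\xi_n(\zeta)$ avoid $[0,\infty)$. The roots $\xi_j(0)$ do not depend on $x$.

*Step 2: choice of $x$.* Write $\langle\rho\rangle=\min\{|\rho|,1/|\rho|\}$. We have
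$$\int_{\mathbb R}\min\{\eta,e^{-|\tau|/4}\}\,d\tau=8\eta\Big(1+\log\frac1\eta\Big).$$
Average $\sum_j\min\{\eta,\langle\xi_j(0)/\xi_0\rangle^{1/4}\}$ over $\xi_0\in[2\delta,1/2]$, uniformly in $\log\xi_0$. Since (11) fails, the average is less than $\eta$. Choose $\xi_0$ at which the sum is less than $\eta$, and put $\rho_j(\zeta)=\xi_j(\zeta)/\xi_0$. Then
$$\sum_j\langle\rho_j(0)\rangle^{1/4}<\eta .\tag{13}$$

Let $x$ be the value of $y$ that corresponds to $\xi_0$. It lies in $[2\delta,1/2]$. The point $y=-x$ corresponds to $\xi=\rho_*\xi_0$, where
$$\rho_*=-\frac{x+\delta}{x-\delta}\cdot\frac{1-x}{1+x}\in[-3,-1/3].$$
By (13), $\rho_*$ differs from every $\rho_j(0)$. So $\Delta(-x)\ne0$.

*Step 3: the roots stay far from the unit circle.* The function $k(\rho)=-\rho/(1-\rho)^2$ maps $\mathbb C\setminus[0,\infty)$ into $\mathbb C\setminus(-\infty,0]$. Hence $H=\operatorname{Re}k^{1/4}$ is positive and harmonic on $\mathbb C\setminus[0,\infty)$, and $|k|^{1/4}/\sqrt2\le H\le|k|^{1/4}$. It follows that $H(\rho)\ge\frac12\langle\rho\rangle^{1/4}$ everywhere, and that $H(\rho)\le2\langle\rho\rangle^{1/4}$ when $\langle\rho\rangle\le1/2$.

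By the residue formula, $\sum_jk(\rho_j(\zeta))^{1/4}$ is holomorphic in the unit disc. Apply Harnack's inequality to its real part. For $|\zeta|\le1-1/(2m)$, this and (13) give
$$\sum_j\langle\rho_j(\zeta)\rangle^{1/4}\le2\cdot4m\cdot2\eta=\frac18,\qquad\text{and so}\qquad\sum_j\langle\rho_j(\zeta)\rangle\le8^{-4}.$$
In particular, the number of $\rho_j(\zeta)$ inside the unit circle is constant on this disc.

*Step 4: contradiction.* Since $\Psi(\zeta,x)=1$,
$$\Psi(\zeta,-x)=\frac{\Pi(\zeta)}{\Pi(0)},\qquad \Pi(\zeta)=\prod_j\frac{\rho_j(\zeta)-\rho_*}{\rho_j(\zeta)-1}.$$
Write a factor of $\Pi$ as $\rho_*\frac{1-\rho/\rho_*}{1-\rho}$ if $|\rho|<1$, and as $\frac{1-\rho_*/\rho}{1-1/\rho}$ if $|\rho|>1$. Each of these fractions has a logarithm of modulus at most $8\langle\rho\rangle$. By Step 3, the powers of $\rho_*$ cancel in $\Pi(\zeta)/\Pi(0)$.

Thus $\Psi(\zeta,-x)$ has a logarithm of modulus at most $16\cdot8^{-4}$. In particular, $|\Psi(\zeta,-x)-1|\le1/4$ for $|\zeta|\le1-1/(2m)$.

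The function $\Psi(\cdot,-x)-1$ is a polynomial of degree at most $m$. The maximum principle, applied outside this disc to its quotient by $\zeta^m$, gives
$$|\Psi(1,-x)-1|\le\frac14\Big(1-\frac1{2m}\Big)^{-m}\le\frac12 .$$
This contradicts (12). $\square$

**Proof of Theorem 2.** Since $K_m>2m$, Theorem 4 gives a method of cost $\lceil\ell(\kappa,m)\rceil+1$. Theorem 5 gives $\log\kappa=O(2^r\log2m)$, that is, $r\ge\ell(\kappa,m)-O(1)$.

For $m=1$, Theorem 4 shows that $\kappa<9^{2^{r-1}}$ is sufficient. Lemma 2 with $B=2$ shows that $\kappa<9^{2^{r+2}}$ is necessary. These two bounds give the last assertion. $\square$

The recursion in Theorem 4 approximates $A^{1/2}$ within a constant factor in $\log_2\log\kappa+O(1)$ operations. So, with bounded memory, one stable superattracting step costs as much as this computation from scratch, up to an additive constant.

## 6. Examples

The thresholds below are computed from the symbols. We write $x=\sqrt s$, $y=\sqrt t$ and $\mu=\frac12(1-y/x)$.

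**Example 1.** For $X^2=A$, the Kurchatov-type method of [3] can be written as
$$X_{k+1}=X_k-\tfrac12X_{k-1}^{-1}\big(X_k^2-A\big).$$
Its linearization is $\dot X_{k+1}=\mu\dot X_k$, so it is stable exactly for $\kappa\le9$.

The secant method can be written, for any constant $\omega$, as
$$X_{k+1}=(X_k+X_{k-1})^{-1}\big(\omega X_{k-1}X_k+(1-\omega)X_kX_{k-1}+A\big).$$
Now $\dot X_{k+1}=\mu\big(\omega\dot X_k+(1-\omega)\dot X_{k-1}\big)$. The stability threshold for $\kappa$ is $9$ when $\omega=1$ and $49$ when $\omega=2/3$, although the scalar method is the same. By Theorem 1, no rearrangement makes the threshold infinite.

**Example 2.** Averaging as in (10) lowers the order of convergence, but this loss can be avoided. With the same $\bar X_k$, consider
$$X_{k+1}=\tfrac12\Big(X_k+\bar X_k+X_k^{-1}\big(A-\bar X_kX_k\big)\Big).$$
For commuting seeds $\bar X_k$ cancels, so the iterates are those of (1) and converge quadratically. The linearization is $\dot X_{k+1}=\mu\sum_jq_j\dot X_{k+1-j}$. By Lemma 6, this scheme of cost $2$ can be made stable for any $\kappa<K_m$, and $K_m\sim64m^4/\pi^4$.

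**Table 1.** Stability thresholds in Example 2.

| $m$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| $K_m$ | 9 | 49 | 160.2 | 832.7 | 6516.8 |

**Example 3.** The equation $X+B^*X^{-1}B=I$ arises in control theory and ladder networks [21]. Take $B=(I-A)/2$, with $A$ Hermitian and its spectrum in $(0,1]$. The maximal solution is $f(A)$, where
$$f(a)=\tfrac12\Big(1+\sqrt{a(2-a)}\Big).$$
This function is branched. By Theorem 1, every fixed scheme that is superattracting for these inputs is unstable for some diagonal $2\times2$ matrix $B$ with $\|B\|_2<1/2$.

## 7. Conclusions

Within the model of Section 1, a branch point at the end of the spectral interval is the only obstruction to a fixed scheme that is superattracting and always stable. The inverse has no branch point, which is why the stability obtained in [3] is possible. For matrix roots, and for the equation of Example 3, no choice of order, memory or arrangement of factors removes the obstruction.

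Memory still helps, by an amount that we have determined. For the square root, methods with memory of cost $r\ge1$ that store $m$ matrices can be superattracting and stable up to $\kappa=(2m)^{\Theta(2^r)}$, and no further. If self-correction is given up, one extra stored iterate gives stability for every $\kappa$.

The results concern linearized stability and do not give floating-point error bounds. For general $f$, and for schemes that store auxiliary matrices, the least cost is determined only up to a constant factor.
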